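\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}

\begin{document}
\title{The cost of marginal constraints in nonnegative spline approximation of a copula density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We approximate a copula density of smoothness $s$ in $L^p$, $1<p<\infty$, by nonnegative splines with dyadic mesh $h$. The marginals of the spline up to order $k$ must be the spline projections of the true ones. Assume that some density bounded away from zero has the true marginals, which is automatic for $k=1$. Then the unconstrained order $h^s$ is retained if $k=1$, if $k=2$ and the marginals are splines, if $k<sp$, or if the density is bounded and has continuous marginals. In contrast, if $s>2$, $k>sp+2$, and the dimension and the spline order are large enough, a power of $h$ can be lost, even with uniform marginals. As an application, if $p=2$, $s>1$ and the bivariate marginals satisfy the assumption above, the estimator of Cheng and Huang has squared risk $O(n^{-2s/(2s+d)})$ uniformly in its penalty weight.
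\end{abstract}

\section{Introduction}
Suppose that a copula density $c$ on $\Omega=[0,1]^d$ is to be replaced by a spline, and that the spline must be nonnegative and must respect what is known about the marginals of $c$. Cheng and Huang \cite{ch} meet this problem when they estimate $c$ with known bivariate marginals. We ask how much accuracy these requirements cost. Fix $1<p<\infty$ and integers $r\ge2$ and $1\le k<d$. The following notation is used throughout.
\begin{itemize}
\item For $h\in\{1,\frac12,\frac14,\ldots\}$, $W_h$ is the space of tensor product splines of degree $r-1$ on $\Omega$ with simple knots at the multiples of $h$. The case $r=2$ is used in \cite{ch}. The B-splines $B_1,\ldots,B_N$ of $W_h$ are normalized to sum to one, and $\Pi_h$ is the $L^2$ projection onto $W_h$.
\item $\cI$ is the family of subsets of $\{1,\ldots,d\}$ with at most $k$ elements. The marginal $H_If$ is obtained by integrating $f$ over the variables $x_i$, $i\notin I$. It is regarded as a function on $\Omega$.
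\item $\cC_h(c)=\{v\in W_h: v\ge0,\ H_Iv=\Pi_hH_Ic \text{ for all } I\in\cI\}$. Its members are copula densities. Their marginals equal those of $c$ when the latter lie in $W_h$, and otherwise are as close to them in $L^2$ as a spline can be.
\item $E_h(c)$, $E_h^+(c)$ and $E_h^{(k)}(c)$ are the $L^p$ distances from $c$ to $W_h$, to $\{v\in W_h:v\ge0\}$ and to $\cC_h(c)$. Thus $E_h\le E_h^+\le E_h^{(k)}$.
\item For $s>0$, $\|f\|_{s,p}=\|f\|_p+\sup_h h^{-s}E_h(f)$. This norm is finite on the Besov space $B^s_{p,\infty}$ if $s<r$, and on the Sobolev space $W^{r,p}$ if $s=r$; see \cite{sch}.
\end{itemize}

Theorem 1 of \cite{ch} bounds $E_h^{(1)}$ by a multiple of $E_h$. Following Wong \cite{wong}, its proof mixes an approximant with an interior point of the cone of nonnegative functions. In $L^2$ this cone has no interior points, so the hypothesis cannot be met, and Remark \ref{rem} below shows that such a bound is in fact false. The bivariate marginals enter \cite{ch} only through a penalty, and no rate is given.

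The difficulty lies in imposing both constraints at once. The spline $\Pi_hc$ has the right marginals but may be negative. Nonnegativity alone is studied in \cite{bea,hky} for one variable, and range constraints cost at most a factor two in the uniform norm \cite[Theorem 2]{ks}. Positive linear operators can preserve both nonnegativity and uniform marginals, but are at most second order accurate \cite{nw}. The repair of marginals without any spline structure has been studied for two-way tables \cite{awr}, for $k$-wise independent bits \cite{agm,oz} and, in dual form, for three pairwise independent variables \cite[Theorem 2.27]{gkz}. Optimal or nearly optimal rates for copula density estimation are known for series estimators \cite{alt,np}, which need not be copula densities.

\section{Methodology and main results}
Constants denoted by $C$ may depend on $d,r,p,k,s$ and on the bounds in the hypotheses, but never on $h$. Our first result replaces Theorem 1 of \cite{ch}. It covers marginals of every order and requires no smoothness.

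\begin{thm}\label{t1}
Let $c$ be a copula density and let $\kappa,K>0$. Suppose that $H_I(c^p)\le K$ a.e.\ for all $I\in\cI$, and that some $g\in\cC_h(c)$ satisfies $\kappa\le g\le K$. Then
\[
E_h^{(k)}(c)\le C\,E_h^+(c),
\]
where $C$ depends only on $d,r,p,k,\kappa$ and $K$.
\end{thm}

The proof also mixes an approximant with $g$, but the mixing weight is a function and not a number. A variable weight disturbs the marginals and leaves the spline space. We construct a weight that is small in $L^p$ and yet dominates all the errors it creates.

\begin{remark}\label{rem}
One cannot replace $E_h^+$ by $E_h$ in Theorem \ref{t1}. Take $k=1$, $g=1$ and $c=1+\phi(x_1)(2x_2-1)$, where $\phi(t)$ is $(1+\delta)(2t-1)$ truncated to $[-1,1]$. The polynomial $1+(1+\delta)(2x_1-1)(2x_2-1)$ is within $C\delta^{1+1/p}$ of $c$. It equals $-\delta$ at a vertex of $\Omega$, so its distance from the nonnegative splines is at least $\delta h^{d/p}/C$. For fixed $h$, therefore, $E_h^+(c)/E_h(c)\to\infty$ as $\delta\to0$.
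\end{remark}

For rates of approximation we use the following substitute for the interior point hypothesis of \cite{ch}.
\begin{itemize}
\item[(A)] There is a density $g_0\ge\kappa>0$ with $H_Ig_0=H_Ic$ for all $I\in\cI$.
\end{itemize}
This condition involves only the marginals, so $c$ itself may vanish or be unbounded. For $k=1$ it always holds, with $g_0=1$.

\begin{thm}\label{t2}
Let $s>0$, and let $c$ be a copula density that satisfies {\rm(A)} and $\|c\|_{s,p}\le L$. Suppose that one of the following holds:
\begin{itemize}
\item[\rm(a)] $k=1$;
\item[\rm(b)] $k=2$ and the bivariate marginals of $c$ lie in $W_\rho$ for some $\rho$;
\item[\rm(c)] $k<sp$;
\item[\rm(d)] $c$ is bounded and $H_Ic$ is continuous for all $I\in\cI$.
\end{itemize}
Then there are $C$ and $h_0>0$ such that $E_h^{(k)}(c)\le Ch^s$ for $h\le h_0$. In cases {\rm(a)} and {\rm(c)}, $C$ and $h_0$ depend on $c$ only through $L$ and $\kappa$.
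\end{thm}

In particular, for every copula density and every $s$, spline copula densities approximate with order $h^s$ if and only if unconstrained splines do. One might expect the same for all $k$ under (A). The next theorem shows that this is false.

\begin{thm}\label{t3}
Let $2<s<r$, $k>sp+2$ and $d\ge(k+1)(q+1)$, where $q=\lceil(k-2-sp)/(p-1)\rceil$. There is a copula density $c\in B^s_{p,\infty}$ with $H_Ic=1$ for all $I\in\cI$ such that, for all $h$,
\[
E_h^+(c)\le Ch^s\quad\text{and}\quad E_h^{(k)}(c)\ge C^{-1}h^{s_k},
\qquad s_k=s-(s-2)\frac{k-2-sp}{k+p-3}<s .
\]
\end{thm}

For this density each of the two constraints preserves the order $h^s$, while together they lose a power of $h$. Moreover $s_k\to2$ as $k\to\infty$, however large $s$ is. For $2<s<r$ and large $d$, Theorems \ref{t2}(c) and \ref{t3} place the onset of the loss at $k\approx sp$. They leave undecided the orders $sp\le k\le sp+2$. We also do not settle the case of unbounded densities with $s\le2$ and $k\ge\max(3,sp)$, and we do not claim that $s_k$ is optimal.

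We now return to estimation. Let $X_1,\ldots,X_n$ be independent copies of a random vector with copula density $c$ and unknown continuous marginal distribution functions $F_1,\ldots,F_d$. Write $\hat F_1,\ldots,\hat F_d$ for the empirical ones, and put
\[
\hat M_i=\frac1n\sum_{j=1}^nB_i\big(\hat F_1(X_{j,1}),\ldots,\hat F_d(X_{j,d})\big).
\]
For $\lambda\ge0$, let $\hat c_\lambda$ minimize
\begin{equation}\label{crit}
h^{-d}\sum_{i=1}^N\Big(\int B_if-\hat M_i\Big)^2+\lambda\sum_{|I|=2}\|H_If-H_Ic\|_2^2
\end{equation}
over the copula densities $f\in W_h$. For $r=2$ this is the estimator of \cite{ch}.

\begin{thm}\label{t4}
Let $\|c\|_{s,2}\le L$, and let $h$ be within a factor two of $n^{-1/(2s+d)}$. The following bounds hold for $n\ge n_0$, where $C$ and $n_0$ depend on $c$ only through $L$ and, in {\rm(ii)}, $\kappa$.
\begin{itemize}
\item[\rm(i)] For every $s>0$, $\ \mathrm E\|\hat c_0-c\|_2^2\le Cn^{-2s/(2s+d)}$.
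\item[\rm(ii)] If $d\ge3$, $s>1$ and {\rm(A)} holds with $k=2$, then
\[
\mathrm E\sup_{\lambda\ge0}\|\hat c_\lambda-c\|_2^2\le Cn^{-2s/(2s+d)}.
\]
\end{itemize}
\end{thm}

This is the classical rate for a $d$-variate density of smoothness $s$. Under the conditions of (ii), the known bivariate marginals can be enforced as strongly as one wishes without losing it.

\section{Proofs}
We begin with facts used in all four proofs. Distances $|x-y|$ are taken in the maximum norm. The knots of $W_h$ partition $\Omega$ into cubes of side $h$, called cells. By the equivalence of norms on polynomials, for $f\in W_h$ and every cell $Q$,
\begin{equation}\label{inv}
\sup_Q|f|+h\sup_Q|\nabla f|+h^2\sup_Q|\nabla^2f|\le Ch^{-d}\|f\|_{L^1(Q)}\le Ch^{-d/p}\|f\|_{L^p(Q)} .
\end{equation}
The Gram matrix of the B-splines has all its eigenvalues between $h^d/C$ and $Ch^d$ \cite{sch}. It is a tensor product of band matrices, so by \cite{dem} the kernel of $\Pi_h$ satisfies
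\begin{equation}\label{ker}
|\Pi_h(x,y)|\le Ch^{-d}\exp(-3a|x-y|/h)
\end{equation}
for some $a=a(r)>0$. Hence $\Pi_h$ is uniformly bounded on $L^p$, and $\|f-\Pi_hf\|_p\le CE_h(f)$.

We use two further operators with values in $W_h$:
\[
D_hf=\sum_i\frac{\int B_if}{\int B_i}\,B_i,\qquad U_hf=\sum_i\Big(\sup_{\operatorname{supp}B_i}f\Big)B_i .
\]
The operator $D_h$ is a positive contraction on $L^p$, and $D_hf(x)$ is an average of $f$ over points within $rh$ of $x$. The second operator satisfies
\begin{equation}\label{up}
f(x)\le U_hf(x)\le\sup_{|y-x|\le rh}f(y).
\end{equation}
Both $\Pi_h$ and $D_h$ are tensor products of univariate operators that preserve constants and integrals, so they commute with every $H_I$. Finally, let
\[
\Lambda=\sum_{I\in\cI}\sum_{J\subset I}(-1)^{|I\setminus J|}H_J
\]
be the Hoeffding projection of order $k$. It maps $W_h$ into itself, and $H_I\Lambda=H_I$ for $I\in\cI$.

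\subsection{Proof of Theorem \ref{t1}}
Call a function $t\ge0$ \emph{$\delta$-flat} if $t(x)\le \exp(\delta|x-y|/h)\,t(y)$ for all $x,y\in\Omega$. Sums and marginals of $\delta$-flat functions are $\delta$-flat. Lemma \ref{l1} supplies the mixing weight.

\begin{lemma}\label{l1}
Let $b,\delta,K'>0$. Let $\Phi\ge0$ be constant on each cell, with $H_I(\Phi^p)\le K'$ for $I\in\cI$, and let $w\in W_h$ be nonnegative. There are $\delta$-flat functions $t_J$, $J\in\cI$, with $t_J$ depending only on $x_J$, such that
\begin{equation}\label{dom}
b\sum_{I\in\cI}\Big(H_Iw+\sum_{J\in\cI,\,J\not\subset I}H_I(t_J\Phi)\Big)\le\sum_{J\in\cI}t_J
\end{equation}
and $\sum_J\|t_J\|_p\le C\|w\|_p$. Here $C$ may depend on $b,\delta$ and $K'$.
\end{lemma}

\begin{proof}
For bounded $f\ge0$ put $f^\sharp(x)=\sup_yf(y)\exp(-\delta|x-y|/h)$. This is a $\delta$-flat majorant of $f$, and it depends only on $x_I$ if $f$ does. Bounding the supremum by a sum over cells gives
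\begin{equation}\label{sharp}
\|f^\sharp\|_p^p\le Ch^d\sum_Q\sup_Qf^p .
\end{equation}
We construct families $(t^i_J)_{J\in\cI}$ for $i=0,1,\ldots$, starting from $t^0_J=b(H_Jw)^\sharp$. By (\ref{inv}) and (\ref{sharp}), $\|t_J^0\|_p\le C\|w\|_p$.

Let $M_1,\ldots,M_k>0$ be thresholds to be chosen below, and put $\Phi_j=\Phi\,1\{\Phi>M_j\}$. Then $H_I\Phi_j\le K'M_j^{1-p}$ for all $I\in\cI$. Suppose that $t$ is $\delta$-flat and depends only on $x_J$, where $|J|=j$ and $J\not\subset I$. Then
\begin{equation}\label{split}
H_I(t\Phi)\le M_jH_{I\cap J}\,t+\big(H_I(t\Phi_j)\big)^\sharp .
\end{equation}
The first term on the right depends on at most $j-1$ variables and has norm at most $M_j\|t\|_p$. For the second term, H\"older's inequality gives
\[
\|H_I(t\Phi_j)\|_p^p\le\|H_I\Phi_j\|_\infty^{p-1}\int t^p\,H_J\Phi_j\le(K'M_j^{1-p})^p\|t\|_p^p .
\]
The function $H_I(t\Phi_j)$ varies by a factor at most $e^\delta$ on each cell. By (\ref{sharp}), the second term in (\ref{split}) therefore has norm at most $CM_j^{1-p}\|t\|_p$.

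Given $(t^i_J)$, apply (\ref{split}) to $t=t^i_J$ for each pair $J\not\subset I$ and multiply by $b$. Assign the first term to the index $I\cap J$ and the second to the index $I$. Let $t^{i+1}_{J'}$ be the sum of the terms assigned to $J'$. Then
\begin{equation}\label{next}
b\sum_I\sum_{J\not\subset I}H_I(t_J^i\Phi)\le\sum_Jt_J^{i+1}.
\end{equation}
For any weights $1=\omega_k\ge\cdots\ge\omega_0>0$ we also have
\[
\sum_J\omega_{|J|}\|t^{i+1}_J\|_p\le C_0\sum_{j=1}^k\big(\omega_{j-1}M_j+M_j^{1-p}\big)\sum_{|J|=j}\|t^i_J\|_p ,
\]
where $C_0$ does not depend on the weights or the thresholds.

For $j=k,\ldots,1$ in turn, first choose $M_j$ with $C_0M_j^{1-p}\le\omega_j/4$, and then $\omega_{j-1}\le\omega_j$ with $C_0\omega_{j-1}M_j\le\omega_j/4$. The weighted norm is then at least halved at each step. Hence $t_J=\sum_it^i_J$ converges in $L^p$ and satisfies the norm bound. By flatness the series also converges uniformly. Summing (\ref{next}) over $i$ and using the definition of $t_J^0$ gives (\ref{dom}).
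\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Put $u=\Pi_hc$, $u_-=\max(-u,0)$ and $w=U_hu_-$. Then $w\ge0$ and $u+w\ge0$. For every nonnegative $f\in W_h$ we have $u_-\le|f-u|=|\Pi_h(f-c)|$. So (\ref{inv})--(\ref{up}) give
\begin{equation}\label{w}
\|u-c\|_p+\|w\|_p\le CE_h^+(c).
\end{equation}

On each cell, let $\Phi$ be a large constant times the supremum over that cell of
\[
1+h^{-d}\int_\Omega \exp(-a|x-y|/h)\,c(y)\,dy .
\]
By (\ref{ker}) and (\ref{up}), the constant can be chosen so that the first of the following inequalities holds:
\begin{equation}\label{Phi}
|u|+w+2K\le\frac{\Phi}{2},\qquad \Phi(y)\le Ce^{a|x-y|/h}\Phi(x),\qquad H_I(\Phi^p)\le C\quad(I\in\cI).
\end{equation}
The second is immediate from the definition. The third follows from Jensen's inequality and $H_I(c^p)\le K$.

Take $t_J$ from Lemma \ref{l1}, with $\delta\le a$ and $b$ to be chosen below. Put $T=\sum_Jt_J$ and fix an integer $m\ge\max(1,\sup T)$. We add $w$ to $u$ in $m$ equal portions and restore the marginals after each one. More precisely, with $w_i=(1-i/m)w$, we construct $v_0=u,v_1,\ldots,v_m\in W_h$ such that
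\begin{equation}\label{ind}
H_Iv_i=H_Iu\quad(I\in\cI),\qquad 0\le v_i+w_i\le\Phi .
\end{equation}
This holds for $i=0$. Suppose that it holds for some $i<m$, and let $z=g-v_i$. Then $z\in W_h$, $|z|\le2\Phi$ and $H_Iz=0$ for $I\in\cI$.

Since $z=\Pi_hz$,
\[
\Pi_h(t_Jz)(x)-t_J(x)z(x)=\int\Pi_h(x,y)\big(t_J(y)-t_J(x)\big)z(y)\,dy .
\]
With $\eta=|x-y|/h$, flatness gives $|t_J(y)-t_J(x)|\le\delta\eta e^{a\eta}t_J(x)$. By (\ref{ker}) and (\ref{Phi}), the integral is at most $C\delta t_J(x)\Phi(x)$ in absolute value. By (\ref{up}), the spline
\[
V_J=\Pi_h(t_Jz)+U_h\big|\Pi_h(t_Jz)-t_Jz\big|
\]
therefore satisfies
\begin{equation}\label{V}
0\le V_J-t_Jz\le C_1\delta\,t_J\Phi .
\end{equation}

Let $I\in\cI$. If $J\subset I$, then $H_I(t_Jz)=t_JH_Iz=0$, so $|H_IV_J|\le C\delta t_J$. If $J\not\subset I$, we use $|H_IV_J|\le CH_I(t_J\Phi)$. For $V=w+\sum_JV_J$, inequality (\ref{dom}) now gives
\[
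|\Lambda V|\le C_2(\delta+b^{-1})T .
\]
The constants $C_1$ and $C_2$ do not depend on $\delta$, $b$, $m$ or $i$. Choose $\delta$ and $b$ so that $C_1\delta\le1/2$ and $C_2(\delta+b^{-1})\le\kappa$.

Define $v_{i+1}=v_i+(V-\Lambda V)/m$. It has the same marginals $H_I$, $I\in\cI$, as $v_i$. With $\theta=T/m\in[0,1]$,
\[
v_{i+1}+w_{i+1}=(1-\theta)(v_i+w_i)+\theta(g+w_i)+\frac1m\sum_J(V_J-t_Jz)-\frac1m\Lambda V .
\]
The right side is at least $\theta\kappa-\theta\kappa=0$. It is at most
\[
(1-\theta)\Phi+\theta\big(K+w+\Phi/2+\kappa\big)\le\Phi ,
\]
by (\ref{Phi}) and $\kappa\le K$. This proves (\ref{ind}) for $i+1$. In particular $v_m\in\cC_h(c)$.

It remains to bound the displacement. We have $\|t_J\Phi\|_p^p=\int t_J^pH_J(\Phi^p)\le C\|t_J\|_p^p$. So (\ref{V}) and Lemma \ref{l1} give $\|V\|_p\le C\|w\|_p$ at every step. Hence $\|v_{i+1}-v_i\|_p\le C\|w\|_p/m$, and $\|v_m-u\|_p\le C\|w\|_p$ whatever the value of $m$. The theorem follows from (\ref{w}).
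\end{proof}

\subsection{Proof of Theorem \ref{t2}}
Three lemmas are needed. For a function $f$ with $\|f\|_{s,p}\le L$, put $u_j=\Pi_{2^{-j}}f$, $\Delta_0=u_0$ and $\Delta_j=u_j-u_{j-1}$. Then
\begin{equation}\label{Delta}
\Delta_j\in W_{2^{-j}},\qquad\|\Delta_j\|_p\le CL2^{-js},\qquad f=\sum_{j\ge0}\Delta_j\ \text{ in $L^p$ and a.e.}
\end{equation}

The first lemma is an auxiliary statement about nonnegativity alone. For $sp>d$ it follows from the usual one-sided approximation argument. We prove it for all $s$, since we know of no published reference. The counting of cubes by connected components in Step 3 goes back to Vitushkin and Ivanov; see \cite{yc}.

\begin{lemma}\label{l2}
If $f\ge0$, then $E_h^+(f)\le C\|f\|_{s,p}h^s$.
\end{lemma}

\begin{proof}
Assume $\|f\|_{s,p}=1$, and write $h=2^{-\nu}$ and $u=u_\nu$. Let $\cD_j$ be the family of closed dyadic cubes of side $2^{-j}$ in $\Omega$. For $R\in\cD_j$, let $R^*$ be the union of the cubes in $\cD_j$ that meet $R$, and let $A_R=\max_{R^*}|\Delta_j|$. By (\ref{inv}) and (\ref{Delta}),
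\begin{equation}\label{AR}
\sum_{R\in\cD_j}A_R^p\le C2^{j(d-sp)} .
\end{equation}
For $Q\in\cD_\nu$ let $\varepsilon_Q=\max_Qu_-$. Since $u+U_hu_-\ge0$, it suffices by (\ref{up}) to prove
\begin{equation}\label{goal}
\sum_Q\varepsilon_Q^p\le C2^{\nu(d-sp)} .
\end{equation}

Call $Q$ a \emph{peak} if $\varepsilon_Q>0$ and $u\ge-\frac98\varepsilon_Q$ on $Q^*$. Any other cube with $\varepsilon_Q>0$ has a neighbour on which $\varepsilon$ is larger by a factor exceeding $9/8$. Repeated moves of this kind end at a peak, and at most $(2i+1)^d$ cubes reach a given peak in $i$ moves. So it suffices to prove (\ref{goal}) for the sum over peaks.

Let $\ell=\max(d+1-\lceil sp\rceil,0)$. Then $d-\ell<sp$, and $\ell-1\le d-sp$ if $\ell\ge1$. For a peak $Q$ choose $x_Q\in Q$ with $u(x_Q)=-\varepsilon_Q$, and put
\[
G_Q=\{x\in Q^*:u(x)<-\varepsilon_Q/4\}.
\]
Let $\pi_I$ be the projection onto the coordinates in $I$. Call $Q$ \emph{thick} if $\sum_{|I|=\ell}|\pi_IG_Q|>h^\ell/2$, and \emph{thin} otherwise. Here $|\pi_IG_Q|$ is $\ell$-dimensional measure. For $\ell=0$ it equals one, and all peaks are thick.

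\emph{Step 1: thick peaks.} Choose $I$ with $|I|=\ell$ and $|\pi_IG_Q|\ge h^\ell/C$. Since $f\ge0$, we have $\sum_{j>\nu}|\Delta_j|\ge\varepsilon_Q/4$ a.e.\ on $G_Q$. The set $G_Q$ is relatively open in the box $Q^*$, so its nonempty fibres under $\pi_I$ have positive measure. Thus, for almost every $y\in\pi_IG_Q$,
\[
\varepsilon_Q/4\le\sum_{j>\nu}\max\{|\Delta_j(x)|:x\in Q^*,\ \pi_Ix=y\}.
\]
Taking $L^p$ norms in $y$ gives
\[
\varepsilon_Q\le C\sum_{j>\nu}\Big(2^{(\nu-j)\ell}\sum_{R\in\cD_j,\,R\subset Q^*}A_R^p\Big)^{1/p}.
\]
By Minkowski's inequality, (\ref{AR}) and $d-\ell<sp$,
\[
\Big(\sum_{Q\text{ thick}}\varepsilon_Q^p\Big)^{1/p}\le C\sum_{j>\nu}2^{\nu\ell/p}\,2^{j(d-\ell-sp)/p}\le C2^{\nu(d-sp)/p}.
\]

\emph{Step 2: a polynomial for each thin peak.} Let $Q$ be thin, so that $\ell\ge1$. For $i\le\nu$ let $R_i\in\cD_i$ contain $Q$. By (\ref{inv}), the oscillation of $\Delta_i$ on $Q^*$ is at most $C2^{i-\nu}A_{R_i}$. Hence there is a constant $\gamma>0$ such that the indices $i$ with
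\begin{equation}\label{small}
A_{R_i}\le\gamma2^{(\nu-i)/2}\varepsilon_Q
\end{equation}
together contribute at most $\varepsilon_Q/8$ to the oscillation of $u$ on $Q^*$. If all $i\le\nu$ satisfied (\ref{small}), then $G_Q=Q^*$ and $Q$ would be thick. Let $j$ be the largest index that violates (\ref{small}), and put $R=R_j$. Then $u_j$ is a polynomial on $R$, and $u-u_j$ has oscillation at most $\varepsilon_Q/8$ on $Q^*$.

Let $\tau$ be the integer power of two in $[\varepsilon_Q/4,\varepsilon_Q/2)$. Then
\begin{equation}\label{tau}
\tau\le C2^{-(\nu-j)/2}A_R .
\end{equation}
Consider the following set, which depends only on $R$ and $\tau$:
\[
Z=\{x\in R:\ u_j(x)\le u_j(y)+\tau\text{ for all $y\in R$ with }|y-x|\le h\}.
\]
For $y\in Q^*$, the peak property gives $u_j(x_Q)-u_j(y)\le\varepsilon_Q/8+\varepsilon_Q/8\le\tau$. If $x\in Z$ and $|x-x_Q|\le h$, then $u(x)\le-\varepsilon_Q+\tau+\varepsilon_Q/8<-\varepsilon_Q/4$. Therefore
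\begin{equation}\label{Z}
x_Q\in Z,\qquad\{x\in Z:|x-x_Q|\le h\}\subset G_Q .
\end{equation}

\emph{Step 3: counting thin peaks.} We claim that at most $C2^{(\nu-j)(\ell-1)}$ thin peaks produce a given pair $(R,\tau)$. The intersections of $Z$ with affine subspaces belong to a semialgebraic family that depends only on $d$ and $r$. The members of such a family have a uniformly bounded number of connected components \cite[Chapter 3]{vdd}.

Shift the grid $h\mathbb Z^d$ by a vector $\xi$ that is uniform on $[0,h]^d$. The probability that $\pi_IG_Q$ meets $\pi_I(\xi+h\mathbb Z^d)$ is at most $h^{-\ell}|\pi_IG_Q|$ when $|I|=\ell$. So we can fix $\xi$ such that, for at least half of the thin peaks in question, this happens for no such $I$.

For one of these peaks, take a closed cube of the shifted grid that contains $x_Q$. By (\ref{Z}), the cube meets $Z$, but none of its faces of codimension $\ell$ or more does. Choose a face of smallest dimension that meets $Z$, possibly the cube itself, and let $Y$ be its affine hull. The relative boundary of this face misses $Z$, so the face contains an entire component of $Z\cap Y$.

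The shifted grid has at most $C2^{(\nu-j)(\ell-1)}$ such subspaces $Y$ of codimension less than $\ell$ that meet $R$. Each carries at most $C$ components. Each component is chosen for at most $C$ peaks, because it lies within $h$ of $x_Q$. This proves the claim.

Sum over the powers of two $\tau$ allowed by (\ref{tau}), and then over $R$. Using $\varepsilon_Q\le4\tau$, (\ref{AR}) and $\ell-1\le d-sp$, we obtain
\[
\sum_{Q\text{ thin}}\varepsilon_Q^p\le C\sum_{j\le\nu}2^{(\nu-j)(\ell-1-p/2)}\,2^{j(d-sp)}\le C2^{\nu(d-sp)} .
\]
This completes the proof of (\ref{goal}).
\end{proof}

\begin{lemma}\label{l3}
Suppose that {\rm(A)} holds and that the marginals $H_Ic$, $I\in\cI$, are continuous. There are $K$ and $h_0$, depending on $c$ only through $\kappa$ and a modulus of continuity of these marginals, such that for $h\le h_0$ some $g\in\cC_h(c)$ satisfies $\kappa/2\le g\le K$.
\end{lemma}

\begin{proof}
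Both $\Pi_h\Lambda c$ and $D_h\Lambda c$ converge uniformly to $\Lambda c$, at a speed controlled by the modulus of continuity. For $\Pi_h$ this follows from (\ref{ker}) and $\Pi_h1=1$. Choose a dyadic $h_0$ such that $\|(\Pi_h-D_{h_0})\Lambda c\|_\infty\le\kappa/2$ for $h\le h_0$, and set
\[
g=D_{h_0}g_0+(\Pi_h-D_{h_0})\Lambda c\in W_h .
\]
Then $H_Ig=\Pi_hH_Ic$ for $I\in\cI$. The bounds on $g$ follow from $\kappa\le D_{h_0}g_0\le Ch_0^{-d}$.
\end{proof}

\begin{lemma}\label{l4}
Let $f\in W_\rho$ with $\rho\ge h$. Let $S$ be the set of points having a coordinate within $rh$ of a multiple of $\rho$. Then
\begin{equation}\label{Dh}
|f-D_hf|(x)\le C\Big(\frac{h^2}{\rho^2}+\frac h\rho1_S(x)\Big)\sup_{|y-x|\le(r+1)\rho}|f(y)| .
\end{equation}
Moreover, if $s<1+1/p$, then $\|c-D_hc\|_p\le C\|c\|_{s,p}h^s$.
\end{lemma}

\begin{proof}
For $x\in S$, use the gradient bound in (\ref{inv}). For $x\notin S$, the B-splines of $W_h$ that do not vanish at $x$ have equally spaced simple knots. Their means are then their Greville points, so $D_h$ reproduces affine functions at $x$. Also, $f$ is a polynomial within distance $rh$ of $x$. Taylor's formula and (\ref{inv}) give (\ref{Dh}).

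The set $S$ occupies a fraction at most $Ch/\rho$ of each cell of $W_\rho$. So (\ref{Dh}) and (\ref{inv}) imply $\|f-D_hf\|_p\le C(h/\rho)^{1+1/p}\|f\|_p$. Apply this to the terms $\Delta_j$ of $c$ with $2^{-j}\ge h$ and sum the resulting geometric series. The remaining terms contribute at most $2\|c-\Pi_hc\|_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Case (d) follows from Theorem \ref{t1} and Lemmas \ref{l2} and \ref{l3}.

For (c), expand $c$ as in (\ref{Delta}). Applying (\ref{inv}) in the variables $x_I$ alone gives
\[
\sup\big(H_I|\Delta_j|^p\big)^{1/p}\le C2^{j|I|/p}\|\Delta_j\|_p\le CL2^{-j(s-|I|/p)} .
\]
Summing over $j$ shows that
\begin{equation}\label{slice}
H_I(c^p)\le CL^p\quad\text{a.e., whenever }|I|<sp .
\end{equation}
Also, $H_I\Delta_j$ is bounded by $CL2^{-j(s-k/p)}$, and its Lipschitz constant is at most $C2^j$ times this bound. So the marginals $H_Ic$ have a modulus of continuity that depends on $c$ only through $L$. Theorem \ref{t1} and Lemmas \ref{l2} and \ref{l3} apply again.

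In case (a) we may now assume $sp\le1$. Then $D_hc\in\cC_h(c)$, and Lemma \ref{l4} gives the result.

In case (b) we may assume $sp\le2$, so that $s<1+1/p$. After decreasing $\rho$, Lemma \ref{l3} provides $g\in W_\rho$ with $\kappa/2\le g\le K$ and $H_Ig=H_Ic$ for $|I|\le2$. Constants may now depend on $\rho$ and $K$. Let $\chi_i$ be the indicator that $x_i$ is within $2rh$ of a multiple of $\rho$. By (\ref{Dh}),
\begin{equation}\label{gD}
|g-D_hg|\le C\,D_h\Big(h^2+h\sum_i\chi_i\Big).
\end{equation}
For constants $b_1,b_2>0$, put
\[
T=b_1h\sum_i\chi_i+b_2h^2,\qquad c'=(1-T)c+Tg+\Lambda\big(T(c-g)\big).
\]
Then $c'$ has the same bivariate marginals as $c$.

We have $\Lambda(c-g)=0$, and $H_I(\chi_i(c-g))=0$ whenever $|I\cup\{i\}|\le2$. Since $c\ge0$, it follows that
\[
\Lambda\big(\chi_i(c-g)\big)=\sum_{|I|=2,\ i\notin I}H_I\big(\chi_i(c-g)\big)\ge-\sum_{|I|=2,\ i\notin I}H_I(\chi_ig)\ge-Ch .
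\]
So $c'\ge\kappa T/2-Cb_1h^2$, provided that $T\le1$. By (\ref{gD}), we can choose $b_1$, then $b_2$, and then $h_0$, so that $T\le1$ and $D_hc'\ge|g-D_hg|$ for $h\le h_0$. Then $v=D_hc'+g-D_hg$ belongs to $\cC_h(c)$, and
\[
\|v-c\|_p\le\|D_hc-c\|_p+\|g-D_hg\|_p+C\|T(c-g)\|_p .
\]
The first two terms are at most $Ch^s$, by Lemma \ref{l4} and (\ref{gD}). If $sp>1$, then (\ref{slice}) with $|I|=1$ bounds the last term by $Ch^{1+1/p}$. If $sp\le1$, then $s<1$ and the trivial bound $Ch$ is enough.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}
The square of a linear form has an expectation that is determined by the bivariate marginals. This is used in \cite[Remark 2.10]{gkz} to force a law onto a hyperplane. We place some mass closer to a hyperplane than a nonnegative spline can, and concentrate all the other nearby mass on a small set, where changes are expensive in $L^p$.

\begin{proof}
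By the univariate form of (\ref{inv}), a nonnegative polynomial $P$ of degree less than $r$ on an interval of length $\tau$ has at most half of its mass in any subinterval of length $\tau/C$. So there is $\gamma=\gamma(r)>0$ such that, integrating over the interval,
\begin{equation}\label{var}
\int(t-t_0)^2P(t)\,dt\ge\gamma\tau^2\int P(t)\,dt\qquad\text{for all }t_0\in\mathbb R .
\end{equation}
Put $m=k-2$, so that $m>sp$. Write the points of $\Omega$ as $(y,z,w)$ with $y\in[0,1]^m$, $z\in[0,1]^3$ and $w\in[0,1]^{d-k-1}$. Fix smooth probability densities $\beta$ and $\psi$ on $\mathbb R$, where $\beta$ is supported in $(\frac14,\frac34)$ with $\beta(\frac12)>0$, and $\psi$ is supported in $\{t:t^2\le\gamma/2\}$.

\emph{Step 1: a perturbation at scale $R$.} Let $R$ be a small power of two. Let $\tau$ be the largest power of two not exceeding $R^{(m-sp)/(sp+p-1)}$, and put
\[
h_R=R\tau,\qquad\sigma=R^{(m-sp)/(q(p-1))}\ge R .
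\]
We use the coordinates $\xi=(y_1/R-1,\ldots,y_m/R-1,z)\in\mathbb R^{k+1}$. With a constant $\varepsilon>0$, define
\[
\ell(\xi)=\sum_{i=1}^{k+1}\Big(\xi_i-\frac12\Big),\qquad G(\xi)=\frac{\varepsilon}{\tau}\,\psi\Big(\frac{\ell(\xi)}\tau\Big)\prod_{i=1}^{k+1}\beta(\xi_i).
\]
As $\tau\to0$, $\int G\,d\xi$ has a positive limit.

Let $\Theta_if=\beta(\xi_i)\int f\,d\xi_i$ and $\bar G=G-\prod_i(\mathrm{Id}-\Theta_i)G$. Then $G-\bar G$ integrates to zero in each $\xi_i$, and $\bar G$ is supported in $(\frac14,\frac34)^{k+1}$. The substitution $t=\ell(\xi)/\tau$ in $\int G\,d\xi_i$ shows that $\Theta_iG$ and its $\xi$-derivatives up to order $r$ are bounded by $C\varepsilon$, uniformly in $\tau$. Every term of $\bar G$ contains a factor $\Theta_i$, so the same holds for $\bar G$. Fix $\varepsilon$ so that $|\bar G|\le1$.

Let $\chi(\xi_1,\ldots,\xi_m)$ be a fixed smooth function with values in $[0,1]$, supported in $(0,1)^m$ and equal to one on $[\frac14,\frac34]^m$. Choose $q$ disjoint blocks of $k+1$ coordinates of $w$, and let $\Sigma_1,\ldots,\Sigma_q$ be the sums over these blocks modulo one. Put
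\[
\phi(w)=\prod_{j=1}^q\sigma^{-1}\beta(\Sigma_j/\sigma),\qquad S=\{w:\phi(w)>0\}.
\]
Then $|S|\le\sigma^q/2$ and $\sigma^{q(1-1/p)}=R^{m/p-s}$. Define
\[
f_R=(G-\bar G)+(\chi-\bar G)(\phi-1)=G+(\chi-\bar G)\phi-\chi .
\]
A set $I\in\cI$ omits one of the $k+1$ variables $\xi_i$, and it omits a variable from each block of $w$. So the first expression shows that $H_If_R=0$. The second shows that $f_R\ge-1$, since $|\bar G|\le\chi$.

\emph{Step 2: the density.} Let $\partial^j$ denote any derivative of order $j\le r$ in the original variables. By the choice of $\tau$ and $\sigma$,
\begin{align*}
\|\partial^jG\|_p&\le Ch_R^{-j}R^{m/p}\tau^{1/p-1}\le Ch_R^{s-j},\\
\|\partial^j(f_R-G)\|_p&\le CR^{-j}R^{m/p}\sigma^{-q(1-1/p)}=CR^{s-j}.
\end{align*}
Put $c=1+\sum_Rf_R$, where $R$ runs over all sufficiently small powers of two. The series converges in $L^p$. Its terms have disjoint supports, because $f_R$ vanishes unless $y\in(R,2R)^m$. Hence $c$ is a copula density with $H_Ic=1$ for $I\in\cI$.

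The numbers $h_R$ are distinct powers of two, and $s<r$. So the $r$-th $L^p$ modulus of smoothness of $c$ at step $t$ is at most
\[
C\sum_R\Big(h_R^s\min\{1,(t/h_R)^r\}+R^s\min\{1,(t/R)^r\}\Big)\le Ct^s .
\]
Thus $c\in B^s_{p,\infty}$, and $E_h^+(c)\le Ch^s$ by Lemma \ref{l2}.

\emph{Step 3: the lower bound.} Let $h=h_R$ and $v\in\cC_h(c)$. Put $Y=[5R/4,7R/4]^m$ and
\[
F=1_Y(y)\big(\ell(\xi)^2-\gamma\tau^2\big).
\]
Expanding the square writes $F$ as a sum of bounded functions, each depending on $y$ and at most two coordinates of $z$. These are at most $k$ variables, so
\begin{equation}\label{zero}
\int_\Omega F(v-c)=0 .
\end{equation}

As a function of $\xi_1$, $v$ is a nonnegative spline with knots at the multiples of $\tau$. Since $\tau\le1/4$ for small $R$, the interval $[\frac14,\frac34]$ is a union of knot intervals. By (\ref{var}), $\int Fv\,dy\,dz\ge0$ for every $w$.

For $y\in Y$ and $w\notin S$ we have $c=G$, and $F\le-\gamma\tau^2/2$ on the support of $G$. Since $|S|\le1/2$, it follows that
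\[
\int_{\{w\notin S\}}F(v-c)\ge\tau^2R^m/C .
\]
On the other hand, H\"older's inequality gives
\[
\Big|\int_{\{w\in S\}}F(v-c)\Big|\le C(R^m\sigma^q)^{1-1/p}\|v-c\|_p=CR^{m-s}\|v-c\|_p .
\]
By (\ref{zero}), $\|v-c\|_p\ge\tau^2R^s/C=h^s\tau^{2-s}/C$. Since $\tau$ is of exact order $h^{(m-sp)/(m+p-1)}$, this proves the lower bound for $h=h_R$.

Finally, consecutive values of $h_R$ have bounded ratios. For this $c$ the sets $\cC_h(c)$ grow as $h$ decreases. The bound therefore extends to all $h$.
\end{proof}

\subsection{Proof of Theorem \ref{t4}}
The following lemma sharpens the moment bound in \cite[Lemma 2]{ch} by using the local supports of the B-splines. Put $M_i=\int B_ic$.

\begin{lemma}\label{l5}
Under the assumptions of Theorem \ref{t4}, $\ \mathrm E\sum_i(\hat M_i-M_i)^2\le C/n$.
\end{lemma}

\begin{proof}
Let $\mu$ be the law with density $c$, and let $\mu_n$ be the empirical law of the vectors $(F_1(X_{j,1}),\ldots,F_d(X_{j,d}))$. Put $\tilde M_i=\int B_i\,d\mu_n$. Since $\sum_iB_i^2\le1$, we have $\mathrm E\sum_i(\tilde M_i-M_i)^2\le1/n$.

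Let $\zeta=\max_l\|\hat F_l-F_l\|_\infty$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{mas} gives $\mathrm P(\zeta>t)\le2d\exp(-2nt^2)$. Hence $\mathrm E\zeta^2\le C/n$. Also $\mathrm P(\zeta>h)\le C/n$, because $nh^2$ grows like a positive power of $n$. Since always $\sum_i(\hat M_i-\tilde M_i)^2\le2$, it remains to consider the event $\zeta\le h$.

Let $S_i$ be the $h$-neighbourhood of the support of $B_i$. The function $B_i$ has Lipschitz constant at most $C/h$. So on this event,
\[
|\hat M_i-\tilde M_i|\le C\frac\zeta h\mu_n(S_i)\le C\frac\zeta h\mu(S_i)+C|\mu_n(S_i)-\mu(S_i)| .
\]
The sets $S_i$ have volume at most $Ch^d$ and bounded overlap. Therefore $\sum_i\mu(S_i)^2\le Ch^d\|c\|_2^2$ and $\mathrm E\sum_i(\mu_n(S_i)-\mu(S_i))^2\le C/n$. The event $\zeta\le h$ thus contributes at most $C(h^{d-2}+1)/n\le C/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
On $W_h$ define $\|f\|_*^2=h^{-d}\sum_i(\int B_if)^2$. By the bounds on the Gram matrix, this norm is equivalent to $\|f\|_2$, uniformly in $h$. Let $\tilde c\in W_h$ satisfy $\int B_i\tilde c=\hat M_i$ for all $i$. The first term of (\ref{crit}) is then $\|f-\tilde c\|_*^2$, and Lemma \ref{l5} gives
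\[
\mathrm E\|\tilde c-\Pi_hc\|_2^2\le \frac{C}{nh^d} .
\]

For large $n$, Theorem \ref{t2} with $p=2$ provides $v\in\cC_h(c)$ with $\|v-c\|_2\le Ch^s$. We use case (a) for (i), and case (c) with $k=2$ for (ii). In (i) there is no penalty. In (ii), $H_Iv=\Pi_hH_Ic$ is the element of $W_h$ closest to $H_Ic$ for each $|I|=2$, so $v$ minimizes the penalty over all of $W_h$.

In both cases, comparing the values of (\ref{crit}) at $\hat c_\lambda$ and at $v$ gives $\|\hat c_\lambda-\tilde c\|_*\le\|v-\tilde c\|_*$. Consequently
\[
\|\hat c_\lambda-c\|_2\le C\big(\|\tilde c-\Pi_hc\|_2+h^s\big).
\]
The right side does not depend on $\lambda$, and its second moment is at most $C\big((nh^d)^{-1}+h^{2s}\big)\le Cn^{-2s/(2s+d)}$.
\end{proof}

\end{document}
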